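\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gr}{G^{\triangleleft}}
\newcommand{\mfvs}{\mathit{mfvs}}
\newcommand{\amfvs}{\mathit{amfvs}}
\newcommand{\ts}{t_{s}}
\newcommand{\tnae}{t_{\mathit{NAE}}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the 2-Choice Hardness of\\
Min (A)cyclic Feedback Vertex Sets and Min Ones Monotone 3-SAT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Rusu showed that four minimization problems remain NP-complete when the optimum is promised
to be $D$ or $D+1$ for a given integer $D$: 1) minimum feedback vertex set, 2) minimum feedback
vertex set inducing an acyclic graph, 3) {\sc Min Ones Monotone 3-SAT} and 4) {\sc Min Ones
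Monotone NAE 3-SAT}. Her theorem holds for oriented graphs in which every directed cycle contains
the vertices of a directed triangle (3c-digraphs), and for the corresponding strongly 3-covered
sets of clauses.

We give a one-page proof of this theorem, with all its restrictions, from the NP-completeness of
3-SAT alone. One clause is written for each edge of an undirected graph, and all four optima are
then equal to the vertex cover number of that graph.

We also give short proofs of two companion results of Rusu. Deciding whether an oriented
3c-digraph has a feedback vertex set inducing an acyclic graph is NP-complete, and in a loopless
reducible flow graph such a set always exists and can be found efficiently.
\end{abstract}

\section{Introduction}

A {\em feedback vertex set} (FVS) of a digraph is a set of vertices that meets every directed
cycle. It is {\em acyclic} if it induces no directed cycle itself. The problem MFVS asks for a
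smallest FVS, {\sc Acyclic MFVS} asks for a smallest acyclic FVS, and {\sc Acyclic FVS} asks
whether an acyclic FVS exists. The {\sc 2-Choice} version of a minimization problem comes with an
integer $D$ and the promise that the optimum is $D$ or $D+1$.

MFVS is one of Karp's NP-complete problems \cite{Karp}, and {\sc Acyclic FVS} is NP-complete
already for oriented graphs \cite{Bokal}. Rusu \cite{Rusu} studied these problems on 3c-digraphs,
where every cycle contains the vertices of a 3-cycle, and related them to satisfiability problems
with positive literals. Her main result \cite[Theorem~3]{Rusu} is the NP-completeness of the
{\sc 2-Choice} versions of MFVS and {\sc Acyclic MFVS} on oriented 3c-digraphs, and of
{\sc Min Ones Monotone 3-SAT} and {\sc Min Ones Monotone NAE 3-SAT} on strongly 3-covered sets of
clauses. Her proof, the only one we know of, composes three reductions between satisfiability
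problems. It then needs a case analysis of the cycles of the resulting digraph, an auxiliary
precedence digraph, and exchange arguments that compare optimal standard and not-all-equal
assignments.

In this paper we prove the same theorem (Theorem~\ref{thm:main}) without any of these steps. The
promise is obtained first, for {\sc Vertex Cover}, where it is easy to enforce. One construction
then carries it to the four problems at once:

\begin{center}\small
\begin{tabular}{lclcl}
$\C$ & $\rightarrow$ & $H$ & $\rightarrow$ & $\F_H$ and $\Gr(\F_H)$\\ \hline
$m$ clauses of 3-SAT && undirected graph && one clause, and one 3-cycle,\\
&& && for each edge of $H$\\ \hline
satisfiable && vertex cover number $3m-1$ && all four optima are $3m-1$\\
not satisfiable && vertex cover number $3m$ && all four optima are $3m$\\ \hline
\end{tabular}
\end{center}

The ingredients are classical. The graph $H$ is Karp's graph for {\sc Clique} \cite{Karp},
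complemented and padded with $m-1$ vertices. Such padding is a standard device for exact
optimization problems; compare \cite{PY}. Karp reduced {\sc Vertex Cover} to MFVS by turning each
edge into a 2-cycle, and it is well known that a triangle through a private vertex can be used
instead; see \cite{BCX} for undirected graphs and \cite{SX} for digraphs. Our contribution is to
observe that, when the triangles are oriented along a linear order of the vertices, this gadget
meets all the restrictions of Rusu's theorem and makes the four optima coincide.

Section~\ref{sect:def} fixes the terminology. The proof of the main theorem consists of
Section~\ref{sect:red} and Subsection~\ref{sub:choice}. The remaining results are not needed for it.
Subsection~\ref{sub:exist} reproves the two other hardness theorems of \cite{Rusu},
Section~\ref{sect:flow} gives a simpler way to find an acyclic FVS in a reducible flow graph, and
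Section~\ref{sect:concl} concludes.

\section{Definitions and notations}\label{sect:def}

We use the terminology of \cite{Rusu}. Digraphs are finite and non-empty, with no loops or multiple
arcs, and their cycles are directed. A digraph is {\em oriented} if it has no 2-cycle. It is a
{\em 3c-digraph} if each of its cycles contains the three vertices of some 3-cycle. We write
$\mfvs(G)$ for the minimum size of a FVS of $G$, and $\amfvs(G)$ for the minimum size of an
acyclic FVS when there is one.\footnote{In \cite{Rusu} a FVS must be a proper subset of the vertex
set $V$. This affects none of the problems: $V\setminus\{v\}$ is always a FVS, and if $V$ is an
acyclic FVS then so is $\emptyset$.} For an undirected graph $H$, $\tau(H)$ is the minimum size of a
vertex cover and $\alpha(H)$ is the maximum size of an independent set. The two notions are
complementary, so $\tau(H)+\alpha(H)=|V(H)|$.

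All clauses have three literals. A truth assignment is identified with its set of true variables.
It is {\em standard} if every clause has a true literal, and {\em not-all-equal} (NAE) if every
clause has both a true and a false literal. For a set $\F$ of clauses, $\ts(\F)$ and $\tnae(\F)$
are the minimum sizes of a standard and of a NAE assignment, when these exist. The set $\F$ is
{\em monotone} if all its literals are positive.

Let $\F$ be monotone, each clause consisting of three distinct variables in a fixed order. The
vertices of its {\em representative graph} $\Gr(\F)$ are the variables occurring in $\F$, and each
clause $(a\vee b\vee c)$ contributes the arcs $ab$, $bc$ and $ca$. We call $\F$ {\em strongly
3-covered} if every cycle of $\Gr(\F)$ contains the three variables of some clause. In that case
$\Gr(\F)$ is a 3c-digraph. It is also oriented, since every cycle has at least three vertices.

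The four problems of the main theorem are the following.

\begin{center}\small
\begin{tabular}{lll}
{\bf Problem} & {\bf Instance} & {\bf Optimum}\\ \hline
{\sc 2-Choice-Min1-M 3-SAT} & monotone set of clauses $\F$ & $\ts(\F)$\\
{\sc 2-Choice-Min1-M-NAE 3-SAT} & monotone set of clauses $\F$ & $\tnae(\F)$\\
{\sc 2-Choice MFVS} & digraph $G$ & $\mfvs(G)$\\
{\sc 2-Choice Acyclic MFVS} & digraph $G$ & $\amfvs(G)$\\ \hline
\end{tabular}
\end{center}

\noindent {\bf Input:} An instance and an integer $D$ such that the optimum is $D$ or $D+1$.\\
{\bf Question:} Is the optimum equal to $D$?
\medskip

As in \cite{Rusu}, such a restricted problem is called NP-complete if its positive instances have
certificates checkable in polynomial time, and some NP-complete problem reduces to it by a
polynomial reduction all of whose outputs obey the restrictions, the promise included.

\section{From 3-SAT to monotone clauses}\label{sect:red}

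Let $\C$ be an instance of 3-SAT with $m\geq 1$ clauses. The vertices of the undirected graph
$H(\C)$ are the $3m$ occurrences of literals in $\C$, together with a set $Z$ of $m-1$ new
vertices. Two occurrences are adjacent if they lie in the same clause or if one is the negation of
the other. Each vertex of $Z$ is adjacent to all the occurrences and to nothing else.

\begin{claim}\label{claim:vc}
We have $\tau(H(\C))=3m-1$ if $\C$ is satisfiable, and $\tau(H(\C))=3m$ otherwise.
\end{claim}

\begin{proof}
The set $Z$ is independent. An independent set not contained in $Z$ consists of occurrences, at
most one from each clause. Hence $\alpha(H(\C))$ is $m-1$ or $m$. It is $m$ iff one literal can be
chosen in each clause with no two chosen literals opposite, that is, iff $\C$ is satisfiable.
Finally, $\tau(H(\C))=4m-1-\alpha(H(\C))$.
\end{proof}

Now let $H=(V,E)$ be any undirected graph without isolated vertices, and fix a linear order $<$ on
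$V$. We regard the vertices as variables, add a new variable $x_{uv}$ for each edge, and put
\[
\F_H=\{(u\vee v\vee x_{uv})\mid uv\in E,\ u<v\}.
\]

\begin{claim}\label{claim:triangle}
The set $\F_H$ is strongly 3-covered, and $\ts(\F_H)=\tnae(\F_H)=\tau(H)$.
\end{claim}

\begin{proof}
Every arc of $\Gr(\F_H)$ with both ends in $V$ goes upwards in the order $<$, so every cycle passes
through some $x_{uv}$. The only predecessor of $x_{uv}$ is $v$ and its only successor is $u$. The
cycle therefore contains $u$, $v$ and $x_{uv}$.

A vertex cover of $H$ is a NAE assignment, because in each clause $u$ or $v$ is true while $x_{uv}$
is false. A NAE assignment is standard. A standard assignment becomes a vertex cover, of no larger
size, when each $x_{uv}$ in it is replaced with $u$. Thus
$\tau(H)\geq\tnae(\F_H)\geq\ts(\F_H)\geq\tau(H)$.
\end{proof}

\section{Hardness results}\label{sect:hard}

\subsection{The 2-Choice problems}\label{sub:choice}

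The link between assignments and feedback vertex sets is due to Rusu, who proved it for her own
instances \cite[Claims~3 and~7]{Rusu}. It follows directly from the definitions.

\begin{claim}\label{claim:dict}
Let $\F$ be monotone and strongly 3-covered. The standard assignments of $\F$ are exactly the FVSs
of $\Gr(\F)$, and the NAE assignments are exactly the acyclic FVSs.
\end{claim}

\begin{proof}
Every clause forms a cycle and every cycle contains a clause. So a set of variables meets all the
clauses iff it meets all the cycles, which is the first assertion. The second follows by applying
this to a set and to its complement.
\end{proof}

\begin{thm}[{\cite[Theorem~3]{Rusu}}]\label{thm:main}
Each of the following problems is NP-complete:
\begin{itemize}
\item {\sc 2-Choice-Min1-M 3-SAT} on strongly 3-covered sets of clauses;
\item {\sc 2-Choice-Min1-M-NAE 3-SAT} on strongly 3-covered sets of clauses;
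\item {\sc 2-Choice MFVS} on oriented 3c-digraphs;
\item {\sc 2-Choice Acyclic MFVS} on oriented 3c-digraphs.
\end{itemize}
\end{thm}

\begin{proof}
In each case a solution of size $D$ is a certificate. We reduce from 3-SAT, which is NP-complete
\cite{Karp}. Given an instance $\C$ with $m\geq1$ clauses, build in polynomial time $H=H(\C)$, which
has no isolated vertex, then $\F=\F_H$ and $G=\Gr(\F)$. Put $D=3m-1$. By
Claim~\ref{claim:triangle}, $\F$ is strongly 3-covered, so $G$ is an oriented 3c-digraph. By
Claims~\ref{claim:triangle} and~\ref{claim:dict},
\[
\mfvs(G)=\ts(\F)=\tau(H)=\tnae(\F)=\amfvs(G).
\]
By Claim~\ref{claim:vc}, this number is $D$ if $\C$ is satisfiable and $D+1$ otherwise.
\end{proof}

\begin{rmk}
The $3m$ occurrences form a vertex cover of $H(\C)$, and hence a solution of size $D+1$ to all four
problems. Theorem~\ref{thm:main} thus remains true when such a solution is supplied with the input.
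\end{rmk}

\begin{rmk}\label{rmk:LR}
An {\em LR-order} of a digraph is a linear order in which each vertex either precedes all its
successors or follows all of them. The conclusion of \cite{Rusu} asks whether MFVS or
{\sc Acyclic MFVS} is polynomially solvable on digraphs that have such an order. Listing $V$ in
increasing order, followed by the vertices $x_{uv}$, gives an LR-order of $\Gr(\F_H)$. Both problems
are therefore NP-complete on these digraphs, even when the LR-order is given.
\end{rmk}

\subsection{The existence problems}\label{sub:exist}

The digraphs above always have an acyclic FVS. To make existence hard, we replace the private vertex
$x_{uv}$ with a private 3-cycle. The four clauses that result are the classical consistency clauses,
also used in \cite{Rusu}. We attach them to each occurrence of a variable, which keeps the cycles
easy to describe.

\begin{thm}[{\cite[Theorems~1 and~2]{Rusu}}]\label{thm:exist}
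It is NP-complete to decide whether a monotone, strongly 3-covered set of clauses has a NAE
assignment. {\sc Acyclic FVS} is NP-complete on oriented 3c-digraphs.
\end{thm}

\begin{proof}
Both problems are in NP. It is NP-complete to decide whether a monotone set $\C$ of 3-literal
clauses, repeated literals being allowed, has a NAE assignment \cite{Schaefer}. Given such a set $\C$
on variables $X$, we build $\F$ as follows. Replace each occurrence of a variable with a new variable,
and let $P$ be the set of these new variables. This gives pairwise disjoint clauses on $P$. For each
$p\in P$, replacing an occurrence of $x\in X$, take three further variables $T_p=\{a_p,b_p,c_p\}$ and
add the clauses
\[
(x\vee p\vee a_p),\quad (x\vee p\vee b_p),\quad (x\vee p\vee c_p),\quad (a_p\vee b_p\vee c_p).
\]

If $x$ and $p$ have the same value, then in a NAE assignment the first three clauses force the
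opposite value on all of $T_p$, and the fourth clause fails. If their values differ, making only $a_p$
true in $T_p$ gives each of the four clauses a true and a false literal. So these clauses express
exactly that $p$ is the negation of $x$. Negating all the literals of a clause preserves the NAE
condition. Hence $\F$ has a NAE assignment iff $\C$ has one.

Let $Q$ be a cycle of $\Gr(\F)$. Suppose first that $Q$ meets some $T_p$. Then either its vertex set
is the clause $T_p$, or it enters and leaves $T_p$. It can only enter from $p$ and only leave towards
$x$, so in the latter case it contains one of the first three clauses. Suppose now that $Q$ meets no
$T_p$. Then it also avoids $X$, since all the predecessors of a vertex of $X$ lie in the sets $T_p$.
So $Q$ is one of the disjoint 3-cycles formed by the clauses on $P$.

Thus $\F$ is strongly 3-covered, which proves the first statement. The second follows from
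Claim~\ref{claim:dict}.
\end{proof}

\section{Acyclic FVS on reducible flow graphs}\label{sect:flow}

A {\em flow graph} $(G,s)$ is a digraph in which every vertex can be reached from $s$. Given a
depth-first search from $s$, a {\em cycle arc} is an arc from a vertex to one of its ancestors in the
search tree. The flow graph is {\em reducible} if all depth-first searches from $s$ have the same
cycle arcs \cite{HU,Rusu}.

Rusu \cite[Theorem~4]{Rusu} computes an acyclic FVS and an LR-order of such a graph by means of
Tarjan's reducibility algorithm. We do not analyze her algorithm, but obtain the same kind of output
from a breadth-first search. Separating the even and odd levels of this search is a known technique
for coloring digraphs; see for instance \cite[Section~3]{ACH}.

\begin{thm}\label{thm:flow}
In a loopless reducible flow graph $(G,s)$, the set $S$ of vertices at odd distance from $s$ is an
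acyclic FVS. This set and an LR-order of $G$ can be computed in linear time.
\end{thm}

\begin{proof}
Let $Q$ be a cycle, and let $y$ be a vertex of $Q$ at minimum distance $d$ from $s$. A shortest path
from $s$ to $y$ meets $Q$ only in $y$. So some depth-first search begins by following this path and
then going around $Q$. In that search, the arc of $Q$ entering $y$ is the only cycle arc on $Q$. As the
cycle arcs do not depend on the search, $y$ is the only vertex of $Q$ at distance $d$. Its successor on
$Q$ is therefore at distance exactly $d+1$, and $Q$ meets both $S$ and its complement.

A breadth-first search computes $S$. A topological order of $S$, followed by a reversed topological
order of its complement, is an LR-order \cite{Rusu}. Indeed, each vertex of $S$ precedes all its
successors, and each other vertex follows all its successors.
\end{proof}

\section{Conclusion}\label{sect:concl}

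The four {\sc 2-Choice} problems of \cite{Rusu} are hard for a common reason: under the stated
restrictions, each of them still contains {\sc Vertex Cover} with exactly the same optimum.
Claim~\ref{claim:triangle} applies to every graph without isolated vertices, so it may help to extend
the theorem to smaller classes of digraphs, as asked in \cite{Rusu}. A {\sc 2-Choice} hardness result
for {\sc Vertex Cover} on a class of such graphs $H$ passes unchanged to the digraphs $\Gr(\F_H)$.

\end{document}
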